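# AN UNKNOWN SPARSE TARGET CAN DOUBLE THE REGRET OF EFFICIENT SEMICONSTANT REBALANCING, IF RANDOM CSPs ARE HARD

Claude

*Autonomous unpublished manuscript*

A semiconstant rebalanced portfolio returns to a target vector on $k$ of $n$ days and does not trade otherwise. For a given target, Kozat and Singer compete in polynomial time with the best choice of days, at a regret of about $k\ln(n/k)$. We ask whether the target can also be chosen in hindsight, among portfolios holding $s$ of the $m$ stocks. When $s\ln(8m/s)\le k$, unlimited computation preserves this leading term. We prove that polynomial time does not, assuming the large-alphabet form of the Barak–Kindler–Steurer hypothesis on random constraint satisfaction problems (CSPs). For every sufficiently large fixed integer $n/(k+1)$, there are such sizes, with $m$ proportional to $k$, at which the worst-case regret must be at least $(2-\epsilon)k\ln(n/k)$. We construct a portfolio that attains the constant $2$ with nearly linear work per day. We also bound the extra cost per rebalancing by about $\ln\min\{n/k,\ln m\}$ at polynomial horizons, and show that this is sharp under a polynomial-arity form of the hypothesis.

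KEY WORDS: portfolio, rebalancing times, unknown target, regret, computational lower bound.

## 1. INTRODUCTION

We study an investor who must compete with a rebalancing rule without knowing either when it trades or what it trades toward. Each difficulty has been resolved separately. Cover (1991) competes with the best target when rebalancing is daily, and Kalai and Vempala (2000) do so in polynomial time. Kozat and Singer (2011) compete in polynomial time with the best rebalancing days when the target is given. Our question is how much of their guarantee survives when the target is unknown as well.

The market is a sequence $\boldsymbol x^n$ of nonzero price relative vectors $\boldsymbol x[1],\dots,\boldsymbol x[n]\in\mathbb R_+^m$. As in Kozat and Singer (2011), the entries are unbounded and may vanish. A sequential portfolio chooses a probability vector $\hat{\boldsymbol b}[t]$ from the first $t-1$ days and earns $\hat W=\prod_t\hat{\boldsymbol b}^T[t]\boldsymbol x[t]$. A schedule $\mathcal R$ consists of days $1=t_0<t_1<\dots<t_k<t_{k+1}=n+1$. The semiconstant rebalanced portfolio (SCRP) with this schedule and target $\boldsymbol b$ earns

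$$W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R)=\prod_{i=1}^{k+1}\ \sum_{j=1}^m b_j\prod_{t=t_{i-1}}^{t_i-1}x_j[t].$$

We write $\kappa=k+1$ for the number of segments and $L=n/\kappa$ for their mean length. The regret of a sequential portfolio at the sizes $(m,n,k,s)$ is

$$\mathrm{Reg}=\sup_{\boldsymbol x^n}\ \sup_{\mathcal R}\ \sup_{|\operatorname{supp}\boldsymbol b|\le s}\ \ln\frac{W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R)}{\hat W}.\tag{1.1}$$

Taking $s=m$ allows every target.

For a given target, Theorem 2.1 of Kozat and Singer (2011) gives regret $(1+\epsilon)\kappa\ln L+O_\epsilon(\kappa)$. With unlimited computation, an unknown target costs little more. Once the schedule is fixed, an SCRP is a constant rebalanced portfolio over $\kappa$ periods. The uniform mixture of these portfolios on $s$ stocks earns at least $1/\binom{\kappa+s-1}{s-1}$ times the best of them (Cover and Ordentlich 1996). Mixing also over schedules and supports gives

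$$\mathrm{Reg}\le\ln\left[\binom{n-1}{k}\binom ms\binom{\kappa+s-1}{s-1}\right]\le\kappa(\ln L+2)+s\ln\frac{8m}{s}.\tag{1.2}$$

We show that, under a hypothesis on random CSPs stated in Section 2, no polynomial-time portfolio attains (1.2) even to first order. At suitable sizes with a sparse target, the last term of (1.2) is negligible, yet the coefficient of $\kappa\ln L$ must approach $2$. We also construct a portfolio that attains the coefficient $2$ at all sizes. In our hard markets, the stocks of a hidden target peak together on hidden days. The SCRP gains one factor of order $L$ by entering on the right day and another by leaving on the right day. An efficient investor who shared in the second gain could tell such a market from a fair game.

Efficient bounds for (1.1) were previously available through switching between single stocks, since an SCRP earns no more than the best such switching rule on its support. The methods of Singer (1998) and Herbster and Warmuth (1998) pay about $\ln L+\ln m$ per segment. The long-term memory methods of Bousquet and Warmuth (2002), Koolen, Adamskiy, and Warmuth (2012), and Robinson and Herbster (2021) pay about $2\ln L+\ln s$ when $s\ll k$. For a diversified competitor, we remove the term $\ln s$ and show that the remaining factor $2$ is conditionally necessary. Robinson and Herbster raise the question of this factor for single experts; our lower bound uses diversification and makes no claim about that problem. Assos, Brahmbhatt, and Hazan (2026) prove a computational lower bound, under a hypergraph planted clique conjecture, for a different tracking problem in online convex optimization.

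Several of our tools come from earlier work. Turning a learner into a refutation algorithm is the method of Daniely, Linial, and Shalev-Shwartz (2014). Creating one object for each constraint and satisfying assignment goes back to Feige et al. (1996). Our funds adapt the sleeping specialists of Koolen, Adamskiy, and Warmuth (2012), and selling at successive price levels follows Dawid et al. (2011).

## 2. SEMICONSTANT REBALANCING WITH AN UNKNOWN TARGET

Call a sequential portfolio *efficient* if a deterministic algorithm computes it from $(m,n,k,s)$ and the past rational price relatives, in time polynomial in $m$, $n$ and their bit length. For such a portfolio, the supremum in (1.1) is over rational sequences.

Let $\Sigma$ be a finite abelian group. A predicate $P\subseteq\Sigma^D$, with $D\ge3$, is *pairwise uniform* if any two coordinates of a uniform element of $P$ are uniform on $\Sigma^2$. An instance has $N$ variables and $M$ constraints. Constraint $c$ consists of an ordered tuple $T_c$ of $D$ distinct variables and a shift $y_c\in\Sigma^D$. It is satisfied by $z\in\Sigma^N$ if $z_{T_c}+y_c\in P$. In a *random instance*, all tuples and shifts are independent and uniform.

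A *$\delta$-refuter* is a randomized algorithm that answers "refuted"

- with probability at least $2/3$ on a random instance, and
- with probability at most $1/3$ on every instance in which some $z$ satisfies at least $(1-\delta)M$ constraints.

**HYPOTHESIS H.** *For every fixed pairwise uniform $P$, every fixed $\delta>0$, and every $M(N)\le N$ computable in time polynomial in $N$, no polynomial-time algorithm is a $\delta$-refuter for all large $N$.*

**HYPOTHESIS H⁺.** *There is $\gamma\in(0,1)$ such that the same holds when $P$ depends on $N$, can be constructed in time polynomial in $N$, and satisfies $|\Sigma|,D,|P|\le N^\gamma$.*

Barak, Kindler, and Steurer (2013) proposed the Boolean form of H, generalizing Feige (2002), and discussed larger alphabets and growing arity. We need large alphabets, and we allow the refuter to be randomized. Both hypotheses are unproved. Their analogues for sum-of-squares relaxations are theorems for all fixed pairwise uniform predicates (Kothari et al. 2017) and for the polynomial-arity linear predicates used below (Bhaskara et al. 2012, Theorem 4.2).

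**THEOREM 2.1.** *Assume H. For every $\epsilon>0$ and every sufficiently large integer $L$, there is a constant $C$ with the following property. For every $\eta>0$ there is a sequence of sizes with $k\to\infty$ and*

$$n=L\kappa,\qquad k\le m\le Ck,\qquad s\ln(8m/s)\le\eta k,$$

*along which every efficient portfolio satisfies*

$$\mathrm{Reg}\ge(2-\epsilon)\,\kappa\ln L\tag{2.1}$$

*infinitely often.*

At these sizes, the mixture (1.2) pays at most $\kappa(\ln L+2+\eta)$. Thus the best efficient guarantee is worse by nearly $(\ln L)/L$ in daily growth rate.

The theorem also holds with transaction costs that consume at most a fixed fraction $\varphi<1$ of wealth per rebalancing. Costs cannot help the investor, and they reduce the log wealth of the SCRP by at most $\kappa\ln\frac1{1-\varphi}$. This loss is absorbed by taking $L$ larger.

The next result is unconditional.

**THEOREM 2.2.** *For all sizes and every integer $d\ge1$, there is a sequential portfolio using $O(d^2m^d\ln 2s)$ arithmetic operations per day with*

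$$\mathrm{Reg}\le\bigl(\kappa+\lceil\kappa/d\rceil\bigr)\ln L+5\kappa+d\,s^d\ln\frac{8m}{s}.\tag{2.2}$$

*For fixed $d$, it is efficient.*

The case $d=1$ shows that the constant $2$ in (2.1) is exact. Larger $d$ shows that some restriction on the horizon is necessary there: once $k\ge d\,s^d\ln(8m/s)$, the constant falls to $1+1/d$.

If the schedule is announced, we may treat its segments as days and apply (2.2) with $L=d=1$. At the sizes of Theorem 2.1, the regret is then $O(\kappa)$. The doubling therefore requires both the target and the schedule to be unknown.

Finally, we determine how long the segments can be before the doubling disappears.

**THEOREM 2.3.** *(a) There is an efficient portfolio that, at all sizes, satisfies*

$$\mathrm{Reg}\le\kappa\bigl(\ln L+\ln\ln(8sL)+12\bigr)+2s\ln\frac{8m}{s}.\tag{2.3}$$

*(b) Assume H⁺ and let $\epsilon>0$. Let $L=L(k)$ be integer-valued and computable in time polynomial in $k$, with $L\to\infty$ and $L\le k^{O(1)}$. There is a sequence of sizes with $k\to\infty$, $n=L\kappa$, $k\le m\le k^2$ and $s\le k^{1-\gamma/4}$, along which every efficient portfolio satisfies*

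$$\mathrm{Reg}\ge\kappa\bigl(\ln L+(1-\epsilon)\ln\min\{L,\ln m\}\bigr)\tag{2.4}$$

*infinitely often.*

At the sizes in part (b), the better of (2.3) and (2.2) with $d=1$ is $\kappa(\ln L+\ln\min\{L,\ln m\}+O(1))$. Hence the coefficient of the extra term in (2.4) is also exact.

## 3. PROOFS AND CONSTRUCTION OF THE MARKETS AND PORTFOLIOS

Both lower bounds follow from one unconditional reduction.

**LEMMA 3.1.** *Let $R\ge13$ be an integer, let $K\ge5$ be prime, put $\Sigma=\mathbb Z_K^R$, and let $P\subseteq\Sigma^D$ be nonempty. Let $N,M,L$ be integers with*

$$4D\le N,\qquad M\le N,\qquad w:=\frac{MD}{N}\ge160R^2K2^K,\qquad L\ge2K.$$

*Set*

$$m=M|P|+2K,\qquad s=M+2K,\qquad k=R\lfloor N/2\rfloor,\qquad n=L(k+1).$$

*Suppose that an efficient portfolio satisfies*

$$\mathrm{Reg}\le k\bigl(\ln L+(1-12/R)\ln K-6\bigr)\tag{3.1}$$

*at these sizes. Then it yields a $\frac1{12R}$-refuter that runs in time polynomial in $m$ and $n$.*

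*Proof.* Write the elements of $\mathbb Z_K$ as $1,\dots,K$, and put

$$I=\lfloor N/2\rfloor,\qquad \ell=\frac{L}{2K}\ge1,\qquad A=\frac{N(R-1)K^3}{4D}.$$

From an instance we construct a random market.

*The calendar.* There are $kK$ consecutively numbered *slots*. They form $I$ *rounds*, each consisting of $R$ *windows* of $K$ slots. Round $i$ belongs to variable $i$. On day 1 all price relatives equal one. On each later day, the next slot is *played* with probability $1/\ell$, independently of everything else; otherwise the day is *idle*. After the last slot has been played, all price relatives equal one. The market stops on day $n$ in any case.

*Auxiliary stocks.* There is one auxiliary stock for each residue $h$ modulo $2K$. When the number of the next slot is congruent to $h$, this stock has price relative $\ell$ if the slot is played and $0$ if the day is idle. On every other day its price relative is one. In particular, no $\boldsymbol x[t]$ is zero.

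*Constraint stocks.* The remaining stocks are the pairs $(c,\sigma)$, where $c$ is a constraint and $\sigma\in P$. For each occurrence of a variable $i\le I$ in a constraint $c$, say at position $p$, draw an independent *ticket* $(r,u,v)$. Its three components are independent, with

- $r$ uniform on $\{1,\dots,R-1\}$;
- $u$ uniform on $\{1,\dots,K\}$;
- $v\in\{1,\dots,K\}$ and $\Pr(v\ge j)=2^{1-j}$ for $1\le j\le K$.

The ticket *opens* at slot $u$ of window $r$ in round $i$, and *closes* at slot $v$ of window $r+1$ in that round. Its *label* is

$$\xi=\bigl(u+(y_{c,p})_r,\ v+(y_{c,p})_{r+1}\bigr)\in\mathbb Z_K^2 .$$

It activates the stocks $(c,\sigma)$ with $\bigl((\sigma_p)_r,(\sigma_p)_{r+1}\bigr)=\xi$. From opening to closing, each activated stock has these price relatives:

| Day | Price relative |
|---|---|
| The opening slot is played | $\ell A$ |
| A later slot of window $r$ is played, or the day is idle | $1$ |
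| One of the slots $1,\dots,v-1$ of window $r+1$ is played | $2$ |
| The closing slot is played | $0$ |

On all other days, from day 2 until the last slot is played, a constraint stock has price relative zero. A constraint has at most one ticket per round, so these rules do not conflict.

*The refuter.* Generate this market and run the portfolio on it. Answer "refuted" if both of the following hold:

(i) at most $I/R$ of the variables $i\le I$ occur in fewer than $w/2$ constraints;

(ii) $\hat W\le10$.

This takes polynomial time. The required random choices can be simulated with fair coins up to negligible error.

*Random instances are refuted.* The number of occurrences of a variable is binomial with mean $w$. By Chebyshev's inequality, it is below $w/2$ with probability at most $4/w$. By Markov's inequality, (i) fails with probability at most $4R/w\le1/10$.

For (ii), note that different tickets use different shifts $y_{c,p}$. The labels are therefore independent and uniform, and jointly independent of the tuples and tickets. Let $\mathcal F_t$ record

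- which of the first $t$ days were idle;
- the data $(c,i,p,r,u,\xi)$ of all tickets opened by day $t$;
- the values $v$ of all tickets closed by day $t$.

Then $\boldsymbol x[t]$ is $\mathcal F_t$-measurable. We claim that

$$\mathbb E\bigl[x_j[t]\mid\mathcal F_{t-1}\bigr]\le1\qquad\text{for all }j,t.\tag{3.2}$$

This is immediate on days when all price relatives equal one, and for auxiliary stocks. For a currently activated stock, only its second window needs checking. There the claim follows from $\Pr(v>j\mid v\ge j)\le1/2$, since the label carries no information about $v$.

Now consider an inactive stock $(c,\sigma)$ when the next slot lies in round $i$. If a ticket of $c$ has already opened in this round, the price relative is zero. Suppose that none has. Constraints are independent of one another and of the calendar, so only the history of $c$ matters. The earlier rounds reveal exactly which of the variables $1,\dots,i-1$ occur in $T_c$, and where. Given this information, $i$ occurs in $T_c$ with some probability

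$$\pi\le\frac{D}{N-i+1}\le\frac{2D}{N}\le\frac12 .$$

The further event that no ticket of $c$ has yet opened in round $i$ has probability at least $1-\pi\ge1/2$. Hence the conditional probability that one opens at the next slot is at most $4D/(N(R-1)K)$. Its label activates $(c,\sigma)$ with probability $K^{-2}$, and the slot is played today with probability $1/\ell$. The product of these three bounds is $1/(\ell A)$, which proves (3.2).

By (3.2), the wealth of the portfolio is a nonnegative supermartingale. Thus (ii) fails with probability at most $1/10$, and a random instance is refuted with probability at least $4/5$.

*Nearly satisfiable instances are not refuted.* Fix an instance and an assignment $z$ that violates at most $M/(12R)$ constraints. We may assume that (i) holds. Write $z_i=(z_{i,1},\dots,z_{i,R})$.

Define a target with $s$ stocks. Give weight $1/(4K)$ to each auxiliary stock. For each constraint $c$, give weight $1/(2M)$ to one stock $(c,\sigma)$, taking $\sigma=z_{T_c}+y_c$ if $c$ is satisfied and any $\sigma\in P$ otherwise. For every $i\le I$ and $r\le R$, rebalance at the start of the day on which slot $z_{i,r}$ of window $r$ in round $i$ is played.

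The time needed to play all slots is a sum of $kK$ independent geometric variables, each with mean $\ell$ and variance at most $\ell^2$. Since $n-1\ge2\ell kK$, all slots are played except with probability at most $1/(kK)\le1/10$. In that case the schedule has exactly $k$ rebalancings.

The initial segment returns at least $1/(4K)$, because the auxiliary stock with residue zero does not move during it. Consecutive rebalancings are fewer than $2K$ slots apart. The auxiliary stock that pays $\ell$ on a rebalancing day therefore keeps its value to the end of the segment. So each of the other $k$ segments returns at least $\ell/(4K)$.

Most segments return much more. The violated constraints contain at most $wN/(12R)$ occurrences of variables. Hence at most $N/(3R)\le I/R$ variables occur in more than $w/4$ violated constraints. Together with (i), this shows that all but $2I/R$ of the variables $i\le I$ occur in at least $w/4$ satisfied constraints.

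Fix such an $i$ and some $r<R$, and put $v=z_{i,r+1}$. Let $X$ count the satisfied constraints whose ticket for $i$ equals $(r,z_{i,r},v)$. Then $X$ is binomial with mean

$$\mu\ge\frac{w\,2^{-v}}{4(R-1)K}\ge40R,$$

so $\Pr(X<\mu/2)\le4/\mu\le1/(10R)$. Each ticket counted by $X$ activates the target's stock for its constraint. That stock opens on the first day of the segment indexed by $(i,r)$, and closes on the first day of the following segment. It returns $\ell A2^{v-1}$ over the segment $(i,r)$. If $X\ge\mu/2$, the target therefore returns at least

$$\frac1{2M}\cdot\frac{w\,2^{-v}}{8(R-1)K}\cdot\ell A\,2^{v-1}=\frac{\ell K^2}{128}.\tag{3.3}$$

By Markov's inequality, with probability at least $9/10$ the event $X<\mu/2$ occurs for at most $k/R$ pairs $(i,r)$. We have also excluded $k/R$ segments with $r=R$, and at most $2k/R$ segments belonging to exceptional variables. So, with probability at least $4/5$, the schedule fits within $n$ days and (3.3) holds on at least $(1-4/R)k$ segments. Then

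$$\begin{aligned}\ln W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R)&\ge-\ln(4K)+k\ln\frac{\ell}{4K}+\Bigl(1-\frac4R\Bigr)k\ln\frac{K^3}{32}\\&\ge k\Bigl(\ln L+\Bigl(1-\frac{12}R\Bigr)\ln K-\ln256\Bigr)-\ln(4K).\end{aligned}$$

Now (3.1) gives $\ln\hat W\ge0.4k-\ln(4K)$. This exceeds $\ln10$, because $k\ge N\ge w\ge160\cdot2^K$. Hence the instance is refuted with probability at most $1/5$. □

*Proof of Theorem 2.1.* Fix $R\ge\max\{13,36/\epsilon\}$, and let $L\ge\max\{20,e^{24/\epsilon}\}$. By Bertrand's postulate there is a prime $K\in(L/4,L/2]$. Put $Q=K^R$ and identify $\Sigma$ with the additive group of the field $\mathbb F_Q$.

For $D=Q^\nu$, let $P$ be the set of value tables of the affine functions $\mathbb F_Q^\nu\to\mathbb F_Q$. A uniform affine function takes independent uniform values at any two distinct points. Thus $P$ is pairwise uniform, and $|P|=QD$.

Put $w_0=160R^2K2^K$, fix $\nu$ with $D\ge w_0$, and take $M=\lceil w_0N/D\rceil$. The conditions of Lemma 3.1 hold for all large $N$. As $N\to\infty$, its sizes satisfy

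$$\frac mk\to\frac{2w_0Q}{R},\qquad \frac sk\ln\frac{8m}s\to\frac{2w_0\ln(8QD)}{RD}.$$

The first limit lies strictly between $1$ and $C=w_0Q$. The second is below $\eta$ if $\nu$ is large enough.

By H and the lemma, an efficient portfolio violates (3.1) for infinitely many $N$. The right side of (3.1) is at least

$$k\bigl((2-12/R)\ln L-8\bigr)\ge k(2-2\epsilon/3)\ln L,$$

which exceeds $(2-\epsilon)\kappa\ln L$ for large $k$. □

We now construct the portfolios. The investor keeps fictitious accounts, called *funds*, whose values are measured relative to the investor's own wealth. There is a fund $(J,a)$ for each $J=(j_1,\dots,j_d)\in\{1,\dots,m\}^d$ and each integer $a\ge0$ with

$$\alpha_a:=\frac{2^a}{4L(2s)^d}\le\frac1{2L}.$$

The fund has a *reserve*, initially $2^{-a-1}m^{-d}$, and a collection of *lots*, initially empty. Each day proceeds as follows.

1. Each fund $(J,a)$ moves the fraction $\alpha_a$ of its reserve into a new lot held in stock $j_1$.
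2. Let $H_j>0$ be the total held in stock $j$ by all lots. Invest according to $\hat b_j[t]=H_j/\sum_{j'}H_{j'}$.
3. Multiply every holding in stock $j$ by $g_j[t]=x_j[t]/(\hat{\boldsymbol b}^T[t]\boldsymbol x[t])$. Leave the reserves unchanged.
4. Apply a *selling rule* to each lot. It moves value within the lot or back to the fund's reserve.

The selling rules, specified below, do not depend on $a$ and scale with the size of the lot. Since $\sum_jH_jg_j[t]=\sum_jH_j$, the total value of all funds is constant and at most one.

Fix a target $\boldsymbol b$ supported in a set $S$ of $s$ stocks. Let $\boldsymbol b'$ be the average of $\boldsymbol b$ and the uniform vector on $S$. For $J\in S^d$, put $q_J=\prod_{e=1}^d b'_{j_e}$, so that $q_J\ge(2s)^{-d}$ and $\sum_Jq_J=1$.

**LEMMA 3.2.** *Partition the days into consecutive blocks. Let $Z_{B,J}$ be the amount that a unit lot of type $J$, opened on the first day of block $B$, returns to the reserve by the end of $B$. For the last block, include its unsold value. Then*

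$$\sum_B\ln\Bigl(1+\frac1{4L}\sum_{J\in S^d}q_JZ_{B,J}\Bigr)\le\kappa+d\,s^d\ln\frac{8m}s.\tag{3.4}$$

*Proof.* For each $J\in S^d$, choose a fund whose rate $\alpha_J$ lies in $[q_J/(4L),\,q_J/(2L)]$. Its initial value $\pi_J$ satisfies $1/\pi_J\le4(2sm)^dq_J$.

If its reserve is $V$ at the start of block $B$, then at the end of $B$ the reserve is at least

$$V(1-\alpha_J)^{|B|}+\alpha_JVZ_{B,J}(1-\alpha_J)^{|B|-1}\ge V(1-\alpha_J)^{|B|}(1+\alpha_JZ_{B,J}).$$

For the last block, the same bound holds for the fund's total value. Since $\alpha_J\le1/2$, its final value $V_J$ satisfies

$$\sum_B\ln(1+\alpha_JZ_{B,J})\le2\alpha_Jn+\ln(V_J/\pi_J).$$

Sum over $J$. The left side is then at least that of (3.4), because $\prod_J(1+y_J)\ge1+\sum_Jy_J$ for nonnegative $y_J$. On the right, $\sum_J2\alpha_Jn\le n/L=\kappa$. Both $\sum_JV_J$ and $\sum_Jq_J$ are at most one, so the arithmetic–geometric mean inequality gives

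$$\sum_J\ln\frac{V_J}{\pi_J}\le s^d\ln\frac{4(2sm)^d}{s^{2d}}\le d\,s^d\ln\frac{8m}s.\qquad\square$$

For a schedule $\mathcal R$, let $G_{ij}$ be the product of $g_j[t]$ over segment $i$, and put $\theta_i=\sum_jb'_jG_{ij}$. Since $\boldsymbol b\le2\boldsymbol b'$,

$$\ln\frac{W(\boldsymbol x^n\mid\boldsymbol b,\mathcal R)}{\hat W}\le\kappa\ln2+\sum_{i=1}^\kappa\ln\theta_i.\tag{3.5}$$

We may assume that every $\theta_i$ is positive, as otherwise the SCRP earns nothing.

To keep bit lengths polynomial, round every reserve and holding down after each day, with relative error at most $1/(100ns^d)$. The total remains at most one, and the right side of (3.4) increases by at most $0.02$. The constants in the next two proofs leave room for this.

*Proof of Theorem 2.2.* Put $\beta=1/(2L)$. A lot has $d$ stages, and stage $e$ is held in stock $j_e$. At the end of each day, the fraction $\beta$ of every stage moves simultaneously to the next stage, or from stage $d$ to the reserve. This rule is linear, so the lots of a fund can be merged. There are $O(d\,m^d\ln2s)$ funds, and each needs $O(d)$ operations per day.

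Group the segments into $\lceil\kappa/d\rceil$ consecutive blocks of $d$ segments, the last possibly shorter. Suppose that $B$ consists of segments $i+1,\dots,i+d'$. Following the part of the lot that advances exactly at the ends of these segments gives

$$Z_{B,J}\ge\beta^{d'}(1-\beta)^{|B|}\prod_{e=1}^{d'}G_{i+e,\,j_e}.$$

Therefore

$$\sum_Jq_JZ_{B,J}\ge\beta^{d'}(1-\beta)^{|B|}\prod_{e=1}^{d'}\theta_{i+e}.$$

Insert this in (3.4) and use $n\ln(1-\beta)\ge-\kappa$. We obtain

$$\sum_i\ln\theta_i\le\kappa\ln(2L)+\lceil\kappa/d\rceil\ln(4L)+2\kappa+d\,s^d\ln\frac{8m}s.$$

Now (3.5) gives (2.2), since $2+\ln16<4.8$. □

*Proof of Theorem 2.3.* (a) Take $d=1$, $\lambda=\ln(8sL)>2$ and $\beta=1/\lceil2\lambda\rceil$. Define $\zeta$ by $1-\beta=2^{-\zeta}$. Then $\zeta\le2\beta\le1/\lambda$ and $1/\beta\le3\lambda$.

At the end of each day, a lot in stock $j$ computes the product of $g_j[t]$ since it was opened. For each of the levels $1,2,4,\dots$ that this product has reached for the first time, it sells the fraction $\beta$ of what it still holds. Each fund has at most $n$ lots, so the portfolio is efficient.

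Use the segments as blocks. If $2^h\le G_{ij}<2^{h+1}$ with $h\ge0$, the sale at level $2^h$ occurs within segment $i$. It yields at least $\beta(1-\beta)^h2^h\ge\frac\beta2G_{ij}^{1-\zeta}$. Thus $Z_{i,j}\ge\frac\beta2(G_{ij}^{1-\zeta}-1)$ whether or not $G_{ij}\ge1$.

For $j\in S$ we have $(b'_j)^\zeta\ge(2s)^{-1/\lambda}\ge1/e$. By subadditivity of $y\mapsto y^{1-\zeta}$,

$$1+\frac1{4L}\sum_{j\in S}b'_jZ_{i,j}\ge\frac{\beta}{8L}\sum_{j\in S}(b'_j)^\zeta(b'_jG_{ij})^{1-\zeta}\ge\frac{\theta_i^{1-\zeta}}{24eL\lambda}.$$

Lemma 3.2 now gives

$$(1-\zeta)\sum_i\ln\theta_i\le\kappa\bigl(\ln(L\lambda)+5.2\bigr)+s\ln\frac{8m}s.$$

We have $1/(1-\zeta)\le1+2/\lambda\le2$. Also, $0\le\ln L\le\lambda-\ln8$ implies $\frac2\lambda(\ln(L\lambda)+5.2)\le5.8$. Together with (3.5), this proves (2.3), since $5.2+5.8+\ln2<11.7$.

(b) Fix $R\ge\max\{13,36/\epsilon\}$. Given $N$, put $k=R\lfloor N/2\rfloor$ and $L=L(k)$. Choose a prime

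$$K\in(Y/2,Y],\qquad Y=\min\{L/2,\ (\gamma/8)\log_2N\}.$$

Then $Q=K^R=N^{o(1)}$ and $w_0=160R^2K2^K\le N^{\gamma/8+o(1)}$. Let $D$ be the largest power of $Q$ not exceeding $N^{\gamma/2}$. Define $P$ and $M$ as in the proof of Theorem 2.1.

For large $N$, the quantities $|\Sigma|,D,|P|$ are at most $N^\gamma$, and the conditions of Lemma 3.1 hold. Its sizes satisfy

$$s\le N^{1-3\gamma/8+o(1)}\le k^{1-\gamma/4},\qquad k\le m\le N^{1+\gamma/8+o(1)}\le k^2,\qquad n\le N^{O(1)}.$$

By H⁺, every efficient portfolio violates (3.1) infinitely often. Finally, $\ln K=\ln\min\{L,\ln m\}+O(1)$ tends to infinity, and replacing $k$ by $\kappa$ changes the bound by only $O(\ln k)$. This proves (2.4). □

## 4. COMPARISON OF THE GUARANTEES

Table 4.1 lists the guarantees per segment when $s\ln(8m/s)\le k$, up to additive constants.

TABLE 4.1. Regret per Segment Against the Best SCRP

| Portfolio | Target | Efficient | Regret per segment |
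|---|---|---|---|
| Kozat and Singer (2011) | given | yes | $(1+\epsilon)\ln L$ |
| Mixture (1.2) | unknown | no | $\ln L$ |
| Herbster and Warmuth (1998) | unknown | yes | $\ln L+\ln m$ |
| Koolen, Adamskiy, and Warmuth (2012) | unknown | yes | $2\ln L+\ln s$ |
| Theorems 2.2 and 2.3(a) | unknown | yes | $\ln L+\ln\min\{L,\ln(8sL)\}$ |

For fixed $L$, the earlier efficient bounds for an unknown target diverge as $s$ grows, while the last line stays bounded. Under H, the coefficient $2$ that the last line gives for fixed $L$ cannot be lowered. Under H⁺, the coefficient of its second term cannot be lowered for growing, polynomially bounded $L$ as in Theorem 2.3(b).

## 5. CONCLUSION

Under Hypothesis H, the assumption of a given target in Kozat and Singer (2011) cannot be removed while keeping both polynomial running time and the leading term of the regret. For sparse targets, the best constant that an efficient portfolio can guarantee at all sizes is $2$, whereas unlimited computation achieves $1$.

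The lower bounds are conditional; the reduction and the portfolios are not. The hard markets have at least as many stocks as rebalancings, and they contain large jumps and zero price relatives. We have not determined the best efficient constant for bounded price relatives, or for horizons with $k$ much larger than $m$.
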